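# Dimension-Free Generalization of Sharpness-Aware Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware black-box optimization (SABO) minimizes the worst expected training loss over a Kullback–Leibler (KL) ball of Gaussian search distributions. Its purpose is better generalization, yet minimizers of sharpness-aware objectives can overfit even convex losses. We prove that overfitting disappears when the smallest allowed variance grows with the norm of the mean. No penalty is added, and the losses need only be convex and Lipschitz.

Suppose there are $n$ examples in dimension $d$, the KL ball has radius $\rho^2$, and sharpness is measured on batches of size $m\le n/2$. The excess risk is then $O(m^{1/4}/\sqrt{n_\rho})$, where $n_\rho\asymp n\min\{1,\rho/\sqrt d\}$. In high dimension we prove a matching lower bound for all $m\le n_\rho^{2/3}$. Thus a larger KL ball and smaller batches both provably improve worst-case generalization. For $\rho\ge\sqrt d$ the rate is dimension-free, and at $m=1$ it is minimax optimal. A Littlewood–Offord argument for sums of convex functions gives dimension-free sample complexity for the exact full-batch objective too. All results also hold for Euclidean sharpness-aware minimization.

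## 1 Introduction

In black-box learning, the goal is to solve
$$\min_{x\in\mathcal X}\ F(x;P):=\mathbb E_{z\sim P}\,l(x;z),\qquad \mathcal X\subseteq\mathbb R^d,\tag{1}$$
using only values of the loss on a training set or on batches of it. A small training loss does not imply a small value in (1).

Ye et al. [1] address this gap with SABO, which adapts sharpness-aware minimization (SAM) [2] to Gaussian search distributions. They report gains in prompt fine-tuning and state a dimension-free generalization bound for convex losses. The PAC-Bayes prior in their proof is chosen close to the posterior, so the bound does not apply to a learned solution. Section 3.1 shows that it fails at the minimizer of their objective.

The same difficulty affects SAM. The general bounds in [2, 4] depend on the dimension, and Schliserman et al. [3] show that a minimizer of the SAM objective can have constant excess risk on convex losses. This leaves open the question that motivates these methods: can minimizing sharpness guarantee generalization when parameters far outnumber examples?

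We answer this question for convex losses. The search variance needs a lower bound in any case, since otherwise it collapses to zero. We let this bound grow with the norm of the mean, much as perturbation radii do in practical variants of SAM [8, 9]. Our contributions are as follows.

- We bound the population loss of the resulting minimizer by its sharpness-aware training loss plus a dimension-free term. To our knowledge, this is the first such guarantee for minimizers of a sharpness-aware objective over all convex Lipschitz losses.
- We determine the worst-case rate in the sample size, KL radius and batch size, for batches of size up to $n_\rho^{2/3}$. In the convex setting, this proves the advantage of small batches observed in [2].
- We prove dimension-free sample complexity for the exact full-batch objective. The bound is polynomial under interpolation and qualitative in general.

**Notation and Symbols.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $u_+=\max\{u,0\}$. An index set used as a subscript denotes a sum when the summands are vectors $b_j$ or functions $f_j$. For example, $b_I=\sum_{j\in I}b_j$. Constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are universal.

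## 2 Background

**Sharpness-Aware Black-Box Optimization.** Let $S$ consist of $n$ independent examples from $P$. Let $F(x;B)$ be the average loss on a batch $B\subseteq S$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ diagonal, put $p_\theta=\mathcal N(\mu,\Sigma)$ and $J(\theta;B)=\mathbb E_{x\sim p_\theta}F(x;B)$. We study
$$\Phi_S(\theta)=\mathbb E_B\ \max_{\theta':\ \mathrm{KL}(p_{\theta'}\|p_\theta)\le\rho^2}J(\theta';B),\tag{2}$$
where $B$ is a uniformly random set of $m$ of the $n$ examples. For $m=n$, this is the min-max objective of [1]. For $m<n$, each batch has its own perturbation, as in the $m$-sharpness of [2]. For $\rho=0$, it is ordinary Gaussian smoothing.

**Stochastic Convex Optimization.** For convex $1$-Lipschitz losses on the unit ball, the minimax excess risk is $\Theta(n^{-1/2})$. It is attained with a quadratic penalty of suitable strength [5, 12]. Without a penalty, empirical minimizers can fail unless $n=\Omega(d)$ [6]. All of them can fail simultaneously, even when the losses are slightly strongly convex [7].

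## 3 Methodology

Derivations for this section are in Appendix A.

### 3.1 A Constant Variance Floor Does Not Suffice

Every distribution in the KL ball is the law of $\mu+\Sigma^{1/2}U$, where
$$U=c_0+c_1\odot Z,\quad Z\sim\mathcal N(0,I),\quad \|c_0\|^2+\sum_i(c_{1,i}^2-1-2\log c_{1,i})\le2\rho^2 .$$
Call this family of random vectors $\mathcal U$, and set
$$R=\sqrt2\,\rho,\qquad W=\sqrt d+R .$$
The means $\mathbb EU$ fill exactly the ball of radius $R$, and $\mathbb E\|U\|^2\le W^2$.

For convex losses, shrinking $\Sigma$ never increases (2). The natural remedy is to require $\Sigma\succeq\sigma^2I$. An example of Shalev-Shwartz et al. [5] shows that this does not prevent overfitting.

**Proposition 3.1.** *Let $d\ge2^{n+1}$. There are a convex $1$-Lipschitz loss and a distribution with $F(0;P)=0$ such that the following holds with probability at least $1-e^{-2}$. For all $m,\rho,\sigma$, every minimizer of (2) over $\|\mu\|\le1$ and $\Sigma\succeq\sigma^2I$ satisfies $F(\mu;P)\ge3/16$ and $\Phi_S(\theta)\le\sigma W$.*

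Theorem 4.8 of [1] bounds $F(\mu;P)-\Phi_S(\theta)$ by $\sqrt{(\rho^2+\log(n/\kappa))/(2n-2)}$ with probability $1-\kappa$. Taking $\rho=1$, $\kappa=1/2$, $n$ large and $\sigma$ small shows that this inequality fails for the learned $\mu$.

### 3.2 Tying the Floor to the Norm

Fix $\sigma>0$. We consider the problem
$$\min_\theta\ \Phi_S(\theta)\quad\text{s.t.}\quad\mu\in\mathcal X,\quad\Sigma\succeq\sigma^2(1+\|\mu\|^2)I.\tag{3}$$
Define
$$s(x)=\sigma\sqrt{1+\|x\|^2},\qquad r=\sigma R,\qquad h^\sharp(x,t)=\max_{U\in\mathcal U}\mathbb E\,h(x+tU).$$

**Proposition 3.2.** *For convex Lipschitz losses and fixed $\mu$, the choice $\Sigma=s(\mu)^2I$ is optimal in (3). The remaining objective $\mathbb E_B\,F(\cdot;B)^\sharp(\mu,s(\mu))$ is convex in $\mu$.*

Let $\hat\mu$ minimize this objective, with ties broken by smallest norm, and put $\hat\theta=(\hat\mu,s(\hat\mu)^2I)$. Its expected excess risk is
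$$\mathcal E=\mathbb EF(\hat\mu;P)-\min_{x\in\mathcal X}F(x;P).$$

**Euclidean SAM.** If $\mathcal U$ is replaced by the deterministic vectors of the unit ball, the objective becomes $\mathbb E_B\max_{\|v\|\le s(\mu)}F(\mu+v;B)$. All our statements and proofs apply to it with $R=W=1$.

## 4 Analysis

The proofs of the results in this section are in Appendix C.

### 4.1 Generalization Error Analysis

**Assumption 4.1.** The set $\mathcal X$ is a nonempty closed convex subset of the unit ball. Each $l(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\mathbb E|l(0;z)|<\infty$.

We say that *interpolation* holds if some $x^*\in\mathcal X$ minimizes $l(\cdot;z)$ over $\mathbb R^d$ for almost every $z$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\rho>0$. For $m<n$, let $\nu=m/\sqrt{\min\{m,n-m\}}$. Then*
$$\mathbb EF(\hat\mu;P)\le\mathbb E\Phi_S(\hat\theta)+G\left(\frac{108\,\nu}{rn}+18\sqrt{\frac\nu n}\right)\tag{4}$$
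*and*
$$\mathcal E\le G\left(11\,\sigma W+\frac{117\,\nu}{rn}\right).\tag{5}$$
*Under interpolation, both bounds hold with $\nu=\sqrt m$ for every $m\le n$.*

For $m\le n/2$ we have $\nu=\sqrt m$. Since $r=\sqrt2\sigma\rho$, the KL radius appears in the denominator of (4).

With $\sigma=\varepsilon/W$, excess risk $O(G\varepsilon)$ requires only
$$n=O\big(\sqrt m\,(1+\sqrt d/\rho)/\varepsilon^2\big)$$
examples. For the full batch under interpolation, it requires $O((1+d/\rho^2)/\varepsilon^4)$ examples. In contrast, a PAC-Bayes bound with prior $\mathcal N(0,\sigma^2I)$ pays at least $\|\mu\|^2d/(2\varepsilon^2)$ in divergence at this $\sigma$.

The full batch without interpolation needs a different argument.

**Theorem 4.3.** *For every $r\in(0,1]$ and $\varepsilon>0$ there is $n_0(r,\varepsilon)$, independent of the dimension, the loss and the distribution, with the following property. If Assumption 4.1 holds, $\sigma R=r$ and $m=n\ge n_0(r,\varepsilon)$, then*
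$$\mathbb EF(\hat\mu;P)\le\mathbb E\Phi_S(\hat\theta)+G\varepsilon,\qquad\mathcal E\le G(\sqrt2\,\sigma W+\varepsilon).$$

If $\rho\ge\sqrt d$, then $\sigma W\le2r$. Taking $r=\varepsilon$ gives excess risk at most $4G\varepsilon$ from a number of examples that depends on $\varepsilon$ alone.

**Remark 4.4.** The multiplier of the variance constraint acts as a weight decay. However, it has no a priori lower bound, and it is smallest at flat minima. The usual analysis of regularized learning therefore does not apply.

We instead compare the multiplier with the individual subgradients at the solution. For $m<n$, it dominates them because subgradients cannot cancel on most random batches. For $m=n$ they can cancel exactly. We show that, for most training sets, their typical differences are nevertheless small compared with the multiplier.

### 4.2 Lower Bounds

**Theorem 4.5.** *For each $n\ge400^2$ there is $d_1(n)$ such that the following holds. Let $d\ge d_1(n)$ and let $\mathcal X$ be the unit ball. For all $m\le n$, $\sigma>0$ and $\rho\ge0$, some convex $1$-Lipschitz loss and some distribution satisfy*
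$$\mathcal E=\Omega\left(\min\left\{1,\ \sigma W+\min\left\{\frac{\sqrt m}{rn},\frac1{\sqrt{rn}}\right\}\right\}\right).$$

For $\rho=0$ the fractions are read as $+\infty$. Thus the norm-tied floor alone has constant worst-case excess risk for every $\sigma$, and the KL ball is essential.

**Corollary 4.6.** *Let $n,d,\mathcal X$ be as in Theorem 4.5, and put $n_\rho=nR/W$. If $1\le m\le n_\rho^{2/3}$, then*
$$\inf_{\sigma>0}\ \sup_{l,P}\ \mathcal E=\Theta\left(\frac{m^{1/4}}{\sqrt{n_\rho}}\right),$$
*where the supremum is over convex $1$-Lipschitz losses and all distributions.*

## 5 Related Works

**Black-Box Optimization.** The objective we analyze is due to [1]. Nikolakakis et al. [15] prove stability bounds for zeroth-order iterations on smooth losses. Those bounds depend on the step sizes and the number of iterations, while ours concern the solution of the min-max problem itself.

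**Sharpness-Aware Minimization.** Dimension-free stability bounds for finitely many SAM steps are known for smooth convex losses with a flat minimum [3] and for wide shallow networks [13]. They deteriorate as the radius or the horizon grows. In Theorem 4.2, the perturbation is the source of stability.

Radii that scale with the weights appear in [8, 9]. The benefit of small $m$ was observed in [2, 10]. Its implicit regularization has been studied through the Hessian [14] and through the expected norm of the batch gradient [11]. That norm also enters Lemma B.2.

**Proof Techniques.** The passage from stability to generalization is standard [5, 12]. Our lower bound follows the plan of Burla and Livni [7]: one part of the loss encodes the sample in the minimizer, and a part in the style of Feldman [6] penalizes the encoding on fresh data. We implement both parts with a different, tensor-based construction.

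Theorem 4.3 uses Erdős's Littlewood–Offord inequality [16]. The use of forbidden combinatorial boxes for anti-concentration appears in [17]. The second-moment computation in Lemma B.5 resembles arguments for the average sensitivity of polynomial threshold functions [18].

## 6 Conclusion

With a variance floor tied to the norm, minimizing KL sharpness learns every convex Lipschitz problem. The sample complexity is dimension-free once $\rho$ is of order $\sqrt d$.

Three questions remain. The value of $n_0$ in our proof of Theorem 4.3 is doubly exponential, and we do not know a polynomial bound. Our upper and lower bounds do not match for $m>n_\rho^{2/3}$, and the lower bound uses dimension $n^{O(n)}$. Finally, we analyze exact solutions of (3), and make no claim about the iterates of the linearized algorithm in [1] or the cost of the inner maximization.

# Appendix

## A Additional Material for Section 3

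Since $u^2-1-2\log u\ge(u-1)^2$, the pair $(c_0,c_1)$ lies within distance $R$ of $(0,\mathbf 1)$. Hence $\mathbb E\|U\|^2=\|(c_0,c_1)\|^2\le W^2$. For a convex $G$-Lipschitz function $h$ and $t\ge0$, Jensen's inequality gives
$$\max_{\|v\|\le Rt}h(x+v)\le h^\sharp(x,t)\le h(x)+GWt.\tag{6}$$

### A.1 Proof of Proposition 3.2

The function $\varsigma\mapsto\max_U\mathbb Eh(\mu+\varsigma\odot U)$ is convex. It is even in each coordinate, because the family of laws $\mathcal U$ is invariant under coordinate reflections. It is therefore nondecreasing in each $\varsigma_i\ge0$, which proves the first claim.

The function $h^\sharp$ is jointly convex and nondecreasing in $t\ge0$, and $s$ is convex. Hence $h^\sharp(\mu,s(\mu))$ is convex. ∎

### A.2 Proof of Proposition 3.1

Let $z$ be uniform on $\{0,1\}^d$ and
$$l(x;z)=\tfrac12\|z\odot x\|-\frac1{16\sqrt d}\sum_ix_i .$$
With probability $1-(1-2^{-n})^d\ge1-e^{-2}$, some coordinate $i$ vanishes in every training example. Then $\Phi_S$ is strictly decreasing in $\mu_i$, so every minimizer has $\|\mu\|=1$. For such $\mu$,
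$$F(\mu;P)\ge\tfrac12\mathbb E\|z\odot\mu\|^2-\tfrac1{16}=\tfrac3{16}.$$
By (6), the optimal value is at most $\Phi_S(0,\sigma^2I)\le\sigma W$. ∎

## B Technical Lemmas

The lemmas are proved in Appendix D. They concern fixed convex Lipschitz functions $f_1,\dots,f_{2n}$, and they assume $R>0$. The letters $S,T$ denote $n$-element subsets of $\{1,\dots,2n\}$.

Fix $\lambda>0$, and let $x^S$ be the unique minimizer over $\mathcal X$ of
$$\Psi_S(x)=\mathbb E_Bf_B^\sharp(x,s(x))+\lambda s(x),$$
where $B$ is a uniform $m$-subset of $S$. The last term serves only to break ties, and no bound will depend on $\lambda$. For each $j\in S$, choose $b_j^S\in\partial f_j(x^S)$. Define
$$\beta(S,T)=b^S_{S\setminus T}-b^T_{T\setminus S}.$$

**Lemma B.1.** *Suppose vectors $b_j$ satisfy $\sum_j|\langle b_j,v\rangle|\le D$ whenever $\|v\|\le\varrho$. Then $(\sum_i\|b_{I_i}\|^2)^{1/2}\le D/\varrho$ for any disjoint index sets $I_i$.*

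**Lemma B.2.** *There are numbers $A^S>0$ and $w_j^S\ge0$, $j\in S$, with the following properties.*

*(a) $\mathbb E_B\|b_B^S\|\le A^S$ and $\sum_jw_j^S\le4\sqrt m\,A^S$.*

*(b) $\mathbb E_B[f_B(x^S+v)-f_B(x^S)]\le\sqrt2\,rA^S$ for $\|v\|\le r$.*

*(c) If $T$ is obtained from $S$ by replacing $j$ with $j'$, then*
$$\|x^S-x^T\|\le\frac{6q}r+\sqrt{18q},\qquad q=\frac{\frac mn\|\beta(S,T)\|+w_j^S+w_{j'}^T}{A^S+A^T}.$$

*(d) If the $f_j$ have a common global minimizer in $\mathcal X$, then $\frac1n\sum_j\|b_j^S\|\le3A^S/\sqrt m$.*

**Lemma B.3.** *Let $k=\min\{m,n-m\}\ge1$. Any $n$ vectors satisfy $\frac1n\sum_j\|b_j\|\le\frac5{\sqrt k}\mathbb E_B\|b_B\|$.*

In the remaining lemmas, $m=n$ and $r\le1$.

**Lemma B.4.** *Write $\beta=\beta(S,T)$ and $\bar A=A^S+A^T$.*

*(a) $r\|\beta\|\le\langle\beta,x^T-x^S\rangle+6\bar A$.*

*(b) For disjoint $I_i\subseteq S\cap T$, we have $(\sum_i\|b_{I_i}^S-b_{I_i}^T\|^2)^{1/2}\le(2\|\beta\|+5\bar A)/r$.*

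*(c) If $|S\cap T|\ge n/2$ and $I$ is a uniform $\ell$-subset of $S\cap T$, then $\mathbb E\|b_I^S-b_I^T\|\le\frac{8\ell}{r\sqrt n}(\|\beta\|+\bar A)$.*

Call the pair $(S,T)$ *heavy* if $\|\beta(S,T)\|\ge12(A^S+A^T)/r$.

An *$N$-cube* is a family of $n$-sets $S_\omega=S_0\cup I_1^{\omega_1}\cup\dots\cup I_N^{\omega_N}$, $\omega\in\{0,1\}^N$, where $S_0$ and the $2N$ blocks are disjoint. Its edges join $\omega$ to $\omega^i$, the vertex with coordinate $i$ flipped.

**Lemma B.5.** *If every edge of an $N$-cube is heavy, then $N\le592/r^4$.*

Call $S$ *$\tau$-spread* if $\|b_i^S-b_j^S\|\ge\tau A^S$ for at least a fraction $\tau$ of the pairs $(i,j)\in S^2$. Below, $o(1)$ tends to zero as $n\to\infty$ at a rate that depends only on $r,\tau,\ell$.

**Lemma B.6.** *Let $(S,T)$ be uniform among the pairs with $|S\setminus T|=\ell$. The probability that both sets are $\tau$-spread and the pair is not heavy is at most $C(r,\tau)\ell^{-1/8}+o(1)$.*

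## C Proofs of the Results in Section 4

For the upper bounds, draw $2n$ independent examples and put $f_j=l(\cdot;z_j)$. Choose $S$ uniformly. Form $T$ by replacing a uniform $j\in S$ with a uniform $j'\notin S$. Then $T$ is uniform too, and $j'$ is uniform in $T$.

As $\lambda\downarrow0$, the point $x^S$ converges to the smallest-norm minimizer $\hat\mu^S$. Since $z_j$ is a training example for $S$ and a fresh example for $T$,
$$\mathbb E[F(\hat\mu;P)-F(\hat\mu;S)]=\mathbb E[f_j(\hat\mu^T)-f_j(\hat\mu^S)]\le G\,\mathbb E\|\hat\mu^S-\hat\mu^T\|.\tag{7}$$
By (6), every $x\in\mathcal X$ also satisfies
$$F(\hat\mu;S)\le\Phi_S(\hat\theta)\le F(x;S)+\sqrt2\,G\sigma W.\tag{8}$$
It thus suffices to fix the $2n$ functions and bound $\mathbb E\|x^S-x^T\|$ uniformly in them and in $\lambda$.

### C.1 Proof of Theorem 4.2

Lemmas B.2(a) and B.3 give $\frac mn\sum_j\|b_j^S\|\le5\nu A^S$. Under interpolation, Lemma B.2(d) gives the same bound with $\nu=\sqrt m$.

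Put $u_j^S=(\frac mn\|b_j^S\|+w_j^S)/A^S$. Since $\sqrt m\le\nu$, we have $\sum_ju_j^S\le9\nu$. In Lemma B.2(c), $q\le u_j^S+u_{j'}^T$, so $\mathbb Eq\le18\nu/n$. Jensen's inequality yields
$$\mathbb E\|x^S-x^T\|\le\frac{108\nu}{rn}+18\sqrt{\frac\nu n}.$$
Together with (7) and (8), this proves (4). For (5), use $18\sqrt{\nu/n}\le9r+9\nu/(rn)$ and $r\le\sigma W$. ∎

### C.2 Proof of Theorem 4.3

Fix $\tau\in(0,1/2]$, and let $p$ be the fraction of $n$-sets that are $\tau$-spread.

**Spread sets are rare.** Let $N=\lceil600/r^4\rceil$ and fix $\ell$. Choose $S_0$ uniformly of size $n-N\ell$. Then choose $2N$ independent uniform $\ell$-subsets $I_i^0,I_i^1$ of its complement. They are disjoint with probability $1-o(1)$.

Each $S_\omega$ is a $\tau$-spread $n$-set with probability $p-o(1)$. Applying Cauchy–Schwarz once in each of the $N$ coordinates shows that this holds for all $\omega$ simultaneously with probability at least $p^{2^N}-o(1)$.

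If the blocks are disjoint, Lemma B.5 provides an edge that is not heavy. Conditionally on disjointness, each edge has the distribution in Lemma B.6. A union bound over the edges gives
$$p^{2^N}\le N2^NC(r,\tau)\ell^{-1/8}+o(1).$$
Letting $n\to\infty$ and then $\ell\to\infty$ shows that $p\to0$, at a rate depending only on $r$ and $\tau$.

**The remaining sets are stable.** Return to the single swap $(S,T)$, and choose $i$ uniformly from $S\cap T$. Then $(i,j)$ is a uniform pair of distinct elements of $S$, and $(i,j')$ is such a pair in $T$.

Write $\beta=b_j^S-b_{j'}^T$. By the definition of spread sets, Lemma B.4(c) and Markov's inequality, the following hold together with probability at least $1-2p-2\tau-o(1)$:
$$\|b_j^S-b_i^S\|\le\tau A^S,\qquad\|b_{j'}^T-b_i^T\|\le\tau A^T,\qquad\|b_i^S-b_i^T\|\le\tau(\|\beta\|+A^S+A^T).$$
The triangle inequality then gives $\|\beta\|\le4\tau(A^S+A^T)$.

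Both $w_j^S/A^S$ and $w_{j'}^T/A^T$ have mean at most $4/\sqrt n$. Hence $q\le5\tau$ with probability at least $1-2\tau-o(1)$. Since $\mathcal X$ has diameter at most $2$, Lemma B.2(c) yields
$$\mathbb E\|x^S-x^T\|\le30\tau/r+\sqrt{90\tau}+4\tau+o(1).$$
This is at most $\varepsilon$ for small $\tau$ and large $n$. Now apply (7) and (8). ∎

### C.3 Proof of Theorem 4.5

We use one instance for each term of the bound.

**The term $\sigma W$.** Write $x=(x_1,x_\perp)$. Take the deterministic loss $\frac12\|x_\perp\|-\eta x_1$, where $\eta=\min\{1,\sigma W\}/240$.

Let $W'=\max_U\mathbb E\|U_\perp\|$. We have $W'\ge R$, and in the Gaussian case also $W'\ge\sqrt d/2$. Hence $W'\ge W/3$.

The family $\mathcal U$ is invariant under $U\mapsto-U$. By the triangle inequality, the objective at $x\in\mathcal X$ is therefore at least $\frac12s(x)W'-\eta-\sqrt2\eta r$. At $0$ it is at most $\frac12\sigma W'+\eta r$. Since $s(x)-\sigma\ge0.4\sigma\|x\|^2$ on the unit ball,
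$$\frac{\sigma W}{15}\|\hat\mu\|^2\le\eta(1+3\sigma W)\le\frac{\sigma W}{60}.$$
Thus $\|\hat\mu\|\le1/2$ and $\mathcal E\ge\eta/2$.

**Reduction.** It remains to prove a lower bound $\Omega(\Delta_*)$, where
$$\Delta_*=\min\left\{1,\frac{\sqrt m}{rn},\frac1{\sqrt{rn}}\right\}.$$
Let $k=\lfloor n\Delta_*^2/400^2\rfloor$. If $k=0$, then $\Delta_*<400/\sqrt n\le1$. This forces $r>1/(400\sqrt n)>\Delta_*/400^2$, so the first instance suffices.

Otherwise put
$$\Delta=\sqrt{k/n}\in[\Delta_*/600,\ \Delta_*/400],\qquad\gamma=\frac1{\sqrt{nk}}=\frac1{n\Delta}.$$
The first instance also suffices if $\sigma W\ge1$ or $r\ge\Delta/30$. We may therefore assume $\sigma W\le1$ and $\sqrt2\,r\le\Delta/20$.

**Encoding the sample.** Let $z$ be uniform on $\{1,\dots,M\}$, where $M=100n^2$. With probability at least $1/2$, the training examples are distinct. We condition on this event.

For an $n$-subset $S$ of $\{1,\dots,M\}$, let $\xi_S=n^{-1/2}\sum_{z\in S}e_z\in\mathbb R^M$. We work in the space
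$$\mathcal H=(\mathbb R^M)^{\otimes k}\oplus\bigoplus_{i=1}^k(\mathbb R^M)^{\otimes i},$$
and write $y_0$ for the first component of $y\in\mathcal H$. Let $\mathrm{Sym}$ denote averaging over permutations of the tensor factors, and let $\alpha_i=(ik)^{-1/4}$. Define
$$\zeta^i_{S,z}=\xi_S^{\otimes i}-\sqrt n\,\mathrm{Sym}(e_z\otimes\xi_S^{\otimes(i-1)}),$$
$$y^S=\tfrac12\big(\xi_S^{\otimes k};\ \alpha_1\xi_S,\dots,\alpha_k\xi_S^{\otimes k}\big),\qquad g_{S,z}=\gamma\big(-\xi_S^{\otimes k};\ \zeta^1_{S,z}/\alpha_1,\dots,\zeta^k_{S,z}/\alpha_k\big).$$
Since $\sum_i\alpha_i^2\le2$, we have $\|y^S\|\le1$.

If $z\in T$ and $u=\langle\xi_S,\xi_T\rangle\in[0,1]$, then
$$\langle\zeta^i_{S,z},\xi_T^{\otimes i}\rangle=u^i-u^{i-1}\le0.\tag{9}$$
Summing over $i$ telescopes, so $\langle g_{S,z},y^T\rangle=-\gamma/2$ whenever $z\in T$.

Let $H(y_0)$ equal $\|y_0\|^2$ for $\|y_0\|\le1$ and $2\|y_0\|-1$ otherwise. Define the convex functions
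$$h_z(y)=\max_{S\ni z}\langle g_{S,z},y\rangle+\gamma H(y_0).$$
Then $h_z(y^S)=-\gamma/4$ for $z\in S$. Since $\sum_{z\in S}\zeta^i_{S,z}=0$, every $y$ in the unit ball satisfies
$$\frac1n\sum_{z\in S}h_z(y)\ge\gamma\big(\|y_0\|^2-\langle\xi_S^{\otimes k},y_0\rangle\big)=\gamma\big\|y_0-\tfrac12\xi_S^{\otimes k}\big\|^2-\frac\gamma4.\tag{10}$$

**Batch averages have small slope.** Expanding the symmetrization gives, for any $S,T,z,z'$,
$$\big\langle\mathrm{Sym}(e_z\otimes\xi_S^{\otimes(i-1)}),\ \mathrm{Sym}(e_{z'}\otimes\xi_T^{\otimes(i-1)})\big\rangle\le\frac{\mathbf 1\{z=z'\}}i+\frac1n.$$
So for a batch $B$ of $m$ distinct examples and arbitrary sets $S_z$,
$$\Big\|\frac1m\sum_{z\in B}\zeta^i_{S_z,z}\Big\|\le2+\sqrt{\frac n{mi}}.$$
We have $\sum_i\alpha_i^{-2}\le k^2$ and $\sum_i(i\alpha_i^2)^{-1}\le2k$, and $H$ is $2$-Lipschitz. Hence the Lipschitz constant of $\frac1m\sum_{z\in B}h_z$ is at most
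$$\gamma\big(3+2k+\sqrt{2nk/m}\big)\le5\Delta+\sqrt{2/m}.\tag{11}$$
In particular, each $h_z$ is $2$-Lipschitz.

**The loss.** Let $K_z$ be the convex hull of $0$ and the points $\frac12\xi_T^{\otimes k}$ with $z\in T$. Put
$$p_z(y)=\big(\mathrm{dist}(y_0,K_z)-\Delta/20\big)_+ .$$
Let $D=(500n)^2$, and choose $d_1(n)\ge D\dim\mathcal H$ for all $k\le n$. Define $\Pi:\mathbb R^d\to\mathcal H$ so that each output coordinate is $D^{-1/2}$ times the sum of its own group of $D$ input coordinates. Then $\Pi\Pi^\top=I$ and $\mathbb E\|\Pi(c_1\odot Z)\|\le W/\sqrt D$.

Set $l(x;z)=(h_z+p_z)(\Pi x)$. This loss is convex and $3$-Lipschitz, and it vanishes at $0$. Dividing it by $3$ does not change $\hat\mu$.

**The minimizer reveals the sample.** We evaluate the objective at $\Pi^\top y^S$. The perturbation shifts the mean by at most $\sqrt2r\le\Delta/20$, so $p_z$ vanishes at the shifted mean for every $z\in S$. The remaining Gaussian noise adds at most $3\sqrt2\,\sigma W/\sqrt D\le\gamma/100$. By (11), the objective is at most
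$$-\frac\gamma4+8r\Delta+\frac{2r}{\sqrt m}+\frac\gamma{100}.$$
Let $y=\Pi\hat\mu$. Combining this bound with (6), (10) and $p_z\ge0$ gives
$$\big\|y_0-\tfrac12\xi_S^{\otimes k}\big\|^2\le8rn\Delta^2+\frac{2rn\Delta}{\sqrt m}+\frac1{100}\le\frac8{400^2}+\frac2{400}+\frac1{100}\le\frac1{64}.$$
Therefore $\langle\xi_S^{\otimes k},y_0\rangle\ge3/8$.

**Its population loss is large.** For a uniform $n$-set $T$, we have $\|\mathbb E\xi_T^{\otimes k}\|^2\le n/M\le1/100$. Averaging (10) over all $n$-sets and using $\|y_0\|\ge3/8$ gives $\mathbb E_zh_z(y)\ge0$.

For $z\notin S$, the vectors $\mathrm{Sym}(e_z\otimes\xi_S^{\otimes(k-1)})$ have norm $k^{-1/2}$. They are orthogonal to each other and to $\xi_S^{\otimes k}$. Thus $\|\zeta^k_{S,z}\|\le\sqrt2/\Delta$, and
$$\frac1{M-n}\sum_{z\notin S}\langle\zeta^k_{S,z},y_0\rangle\ge\frac38-\sqrt{\frac n{M-n}}\ge\frac14.$$
By (9), the functional $\langle\zeta^k_{S,z},\cdot\rangle$ is nonpositive on $K_z$. Hence $\mathrm{dist}(y_0,K_z)\ge\frac\Delta{\sqrt2}\langle\zeta^k_{S,z},y_0\rangle$, and
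$$F(\hat\mu;P)\ge\mathbb E_zp_z(y)\ge0.99\left(\frac\Delta{4\sqrt2}-\frac\Delta{20}\right)\ge\frac\Delta9 .$$
Since $F(0;P)=0$ and excess risk is always nonnegative, $\mathcal E=\Omega(\Delta_*)$. ∎

### C.4 Proof of Corollary 4.6

Put $u=\sigma W$, so that $rn=un_\rho$. Since $m\le n^{2/3}\le n/2$, inequality (5) with $u=m^{1/4}/\sqrt{n_\rho}$ gives the upper bound.

For every $u>0$,
$$u+\frac{\sqrt m}{un_\rho}\ge\frac{m^{1/4}}{\sqrt{n_\rho}},\qquad u+\frac1{\sqrt{un_\rho}}\ge n_\rho^{-1/3}.$$
The hypothesis gives $m^{1/4}/\sqrt{n_\rho}\le n_\rho^{-1/3}\le1$. Theorem 4.5 now gives the lower bound. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

Every signed sum $\sum_i\pm b_{I_i}$ has norm at most $D/\varrho$. The mean of its squared norm over independent uniform signs is $\sum_i\|b_{I_i}\|^2$. ∎

### D.2 Proof of Lemma B.2

We drop the superscript $S$ and put $t=s(x)\in[\sigma,\sqrt2\sigma]$.

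**Optimality condition.** Let $\Lambda(y,u)=\mathbb E_Bf_B^\sharp(y,u)+\lambda u$. For each $y\in\mathcal X$, the directional derivative of $\Psi_S$ at $x$ towards $y$ is
$$\max_{(g,a)\in\partial\Lambda(x,t)}\langle g+a\nabla s(x),y-x\rangle\ge0 .$$
By the minimax theorem, one pair $(g,a)$ works for all $y$.

By the sum rule, $g=\mathbb E_Bg_B$ and $a=\lambda+\mathbb E_Ba_B$ for some $(g_B,a_B)\in\partial f_B^\sharp(x,t)$. Monotonicity in $t$ gives $a_B\ge0$. Set $A=a/R>0$. Since $\nabla^2s\succeq\frac\sigma3I$ on the unit ball,
$$\langle g,y-x\rangle+a(s(y)-t)\ge\frac{rA}6\|y-x\|^2\qquad(y\in\mathcal X).\tag{12}$$

**Decomposition within a batch.** We use the following rule [19, Section D.4.4]. For a family of finite convex functions that depends continuously on a parameter in a compact set, the subdifferential of the maximum is the convex hull of the subdifferentials of the active functions.

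Fix $B$. This rule and the sum rule give a finite mixture $U$ of maximizers with the following property. For $J_j(y,u)=\mathbb Ef_j(y+uU)$, there are $(g_j,a_j)\in\partial J_j(x,t)$ such that
$$\sum_{j\in B}(g_j,a_j)=(g_B,a_B),\qquad\sum_{j\in B}J_j(x,t)=f_B^\sharp(x,t).$$
All these objects depend on $B$. Put $\bar u=\mathbb EU$, so that $\|\bar u\|\le R$. Define
$$L_j(y)=J_j(x,t)-ta_j+\langle g_j,y-x\rangle.$$
The subgradient inequality reads $J_j(y,u)\ge L_j(y)+ua_j$. Taking $u=0$ gives $L_j\le f_j$.

**Parts (a) and (b).** For $\|v\|\le Rt$, inequality (6) gives
$$f_B(x+v)\le f_B^\sharp(x,t)=\sum_{j\in B}L_j(x)+ta_B\le f_B(x)+ta_B.\tag{13}$$
Averaging over $B$ proves (b). Since $f_B(x+v)\ge f_B(x)+\langle b_B,v\rangle$, it also follows that $R\|b_B\|\le a_B$. This proves the first claim in (a).

Next, $(f_j-L_j)(x+v)\ge\langle b_j-g_j,v\rangle_+$. Sum this over $j\in B$ and over $\pm v$, and use (13). The result is
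$$\sum_{j\in B}|\langle b_j-g_j,v\rangle|\le2ta_B\qquad(\|v\|\le Rt).$$
Lemma B.1 and Cauchy–Schwarz give $\sum_{j\in B}\|g_j-b_j\|\le2\sqrt m\,a_B/R$.

Put $\eta_j=a_j-\langle b_j,\bar u\rangle$. This is nonnegative, because $ta_j\ge J_j(x,t)-f_j(x)\ge t\langle b_j,\bar u\rangle$. Moreover, $\sum_{j\in B}\eta_j\le a_B+R\|b_B\|\le2a_B$. Define
$$w_j=\mathbb E_B\big[\mathbf 1\{j\in B\}(\|g_j-b_j\|+\eta_j/R)\big].$$
Then $\sum_jw_j\le(2\sqrt m+2)A\le4\sqrt mA$.

**Part (c).** Use primes for quantities belonging to $T$. Let $\Delta=\|x'-x\|$ and $\beta=b_j-b'_{j'}$. Match each batch $B\subseteq S$ with the batch $B'\subseteq T$ obtained by replacing $j$ with $j'$.

If $j\notin B$, then $B'=B$ and
$$f_{B'}^\sharp(x',t')\ge f_B^\sharp(x,t)+\langle g_B,x'-x\rangle+a_B(t'-t).\tag{14}$$
If $j\in B$, we test $f_{B'}^\sharp$ with the mixture $U$ of $B$:
$$f_{B'}^\sharp(x',t')\ge\sum_{i\in B\setminus\{j\}}\big(L_i(x')+t'a_i\big)+f_{j'}(x')+t'\langle b'_{j'},\bar u\rangle.$$
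If the sum ran over all of $B$, it would equal the right side of (14). Also $L_j(x')\le f_j(x)+\langle g_j,x'-x\rangle$. So (14) holds after adding the following to its right side:
$$f_{j'}(x')-f_j(x)-\langle b_j,x'-x\rangle-\|g_j-b_j\|\Delta-t'\eta_j-t'R\|\beta\|.$$
Average over $B$, and use (12) and $t'R\le\sqrt2r$:
$$\Psi_T(x')-\Psi_S(x)\ge\frac{rA}6\Delta^2+\frac mn\Big[f_{j'}(x')-f_j(x)-\langle b_j,x'-x\rangle-\sqrt2r\|\beta\|\Big]-w_j(\Delta+\sqrt2r).$$
Add the same inequality with $S$ and $T$ interchanged. All function values cancel, which leaves
$$\frac r6(A+A')\Delta^2\le\Big(\frac mn\|\beta\|+w_j+w'_{j'}\Big)(\Delta+3r).$$
Thus $\Delta^2\le(6q/r)\Delta+18q$, which implies (c).

**Part (d).** Subtract constants so that $f_j\ge0=f_j(x^*)$. The inequalities $L_j(x^*)\le0$ and (12) give
$$\mathbb E_Bf_B^\sharp(x,t)\le ta-\langle g,x^*-x\rangle\le a\,s(x^*)\le\sqrt2\,rA.$$
Since $f_j(x+v)\ge\langle b_j,v\rangle_+$, inequality (6) gives $\sum_{j\in B}|\langle b_j,v\rangle|\le2f_B^\sharp(x,t)$ for $\|v\|\le r$. By Lemma B.1,
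$$\sum_{j\in B}\|b_j\|\le2\sqrt m\,f_B^\sharp(x,t)/r.$$
Averaging over $B$ proves (d). ∎

### D.3 Proof of Lemma B.3

Generate a uniform batch as follows. Choose $k$ disjoint pairs $(i_h,i_h')$ and $m-k$ further indices uniformly at random. Keep the further indices and one random member of each pair. Given the pairs and the further indices, $b_B$ is a fixed vector plus $\frac12\sum_h\pm v_h$, where $v_h=b_{i_h}-b_{i_h'}$ and the signs are independent.

The fourth moment of $\|\sum_h\pm v_h\|$ is at most $3(\sum_h\|v_h\|^2)^2$. By Hölder's inequality, its mean is at least
$$\Big(\frac13\sum_h\|v_h\|^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_h\|v_h\|.$$
Adding a fixed vector to a symmetric random vector cannot decrease its expected norm.

Let $\bar b$ be the average of the $b_j$. Jensen's inequality gives $\mathbb E\|v_h\|\ge\frac1n\sum_j\|b_j-\bar b\|$. Therefore
$$\mathbb E\|b_B\|\ge\frac{\sqrt k}{2\sqrt3}\cdot\frac1n\sum_j\|b_j-\bar b\|.$$
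We also have $\mathbb E\|b_B\|\ge m\|\bar b\|\ge\sqrt k\|\bar b\|$. The claim follows from $2\sqrt3+1\le5$. ∎

### D.4 Proof of Lemma B.4

For $j\in S\cap T$, let $\Gamma_j=\langle b_j^S-b_j^T,x^S-x^T\rangle\ge0$. We have
$$\sum_{j\in S\cap T}(b_j^S-b_j^T)=b_S^S-b_T^T-\beta,\qquad\|b_S^S-b_T^T\|\le\bar A,\tag{15}$$
where the inequality is Lemma B.2(a). Hence $\sum_j\Gamma_j\le\langle\beta,x^T-x^S\rangle+2\bar A$.

For $j\in S$, put $D_j(v)=f_j(x^S+v)-f_j(x^S)-\langle b_j^S,v\rangle\ge0$. If $j\in S\cap T$, the subgradient inequalities at $x^T$ and then at $x^S$ give
$$f_j(x^S+v)\ge f_j(x^S)-\Gamma_j+\langle b_j^T,v\rangle.$$
It follows that $|\langle b_j^S-b_j^T,v\rangle|\le D_j(v)+D_j(-v)+\Gamma_j$.

For $\|v\|\le r$, Lemma B.2(b) gives $\sum_{j\in S}(D_j(v)+D_j(-v))\le2\sqrt2\,rA^S$. Since $r\le1$,
$$\sum_{j\in S\cap T}|\langle b_j^S-b_j^T,v\rangle|\le\langle\beta,x^T-x^S\rangle+5\bar A\qquad(\|v\|\le r).$$
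Lemma B.1 with the single set $S\cap T$, together with (15), gives (a). Lemma B.1 with the sets $I_i$ gives (b). Part (c) follows from (b) for singletons, Cauchy–Schwarz and the triangle inequality. ∎

### D.5 Proof of Lemma B.5

Let $\omega$ be uniform. Write $x(\omega)=x^{S_\omega}$, $\beta_i(\omega)=\beta(S_\omega,S_{\omega^i})$ and $u_i=\beta_i/\|\beta_i\|$. Then $u_i(\omega^i)=-u_i(\omega)$.

By Lemma B.4(a), each heavy edge satisfies $\langle u_i(\omega),x(\omega^i)-x(\omega)\rangle\ge r/2$. Summing over $i$ and averaging gives
$$\frac{Nr}2\le-2\,\mathbb E\Big\langle\sum_iu_i,x\Big\rangle\le2\Big(\mathbb E\Big\|\sum_iu_i\Big\|^2\Big)^{1/2}.\tag{16}$$
For $i\ne k$, define
$$D_{ik}=\|\beta_i(\omega)-\beta_i(\omega^k)\|,\qquad M_{ik}=\max\{\|\beta_i(\omega)\|,\|\beta_i(\omega^k)\|\}.$$
Then $\|u_i(\omega)-u_i(\omega^k)\|\le2D_{ik}/M_{ik}$. Since $u_i$ is odd in coordinate $i$ and $u_k$ is odd in coordinate $k$,
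$$\mathbb E\langle u_i,u_k\rangle=\tfrac14\mathbb E\big\langle u_i(\omega)-u_i(\omega^k),\,u_k(\omega)-u_k(\omega^i)\big\rangle\le\mathbb E\frac{D_{ik}D_{ki}}{M_{ik}M_{ki}}\le\frac12\mathbb E\left[\frac{D_{ik}^2}{M_{ki}^2}+\frac{D_{ki}^2}{M_{ik}^2}\right].$$
The last step exchanges the denominators, so the $\beta_i$ need not have comparable sizes.

Let $\phi_i(\omega)$ be the sum of $b_j^{S_\omega}$ over $j\in I_i^{\omega_i}$, so that $\beta_i(\omega)=\phi_i(\omega)-\phi_i(\omega^i)$. Put
$$Q_{ik}(\omega)=\frac{\|\phi_i(\omega)-\phi_i(\omega^k)\|}{\|\beta_k(\omega)\|}.$$
The triangle inequality gives $D_{ik}/M_{ki}\le Q_{ik}(\omega)+Q_{ik}(\omega^i)$. Lemma B.4(b), applied to the heavy edge $(\omega,\omega^k)$, gives $\sum_{i:\,i\ne k}Q_{ik}^2\le9/r^2$. Consequently,
$$\mathbb E\Big\|\sum_iu_i\Big\|^2\le N+4\sum_{i\ne k}\mathbb EQ_{ik}^2\le\frac{37N}{r^2}.$$
Substituting this in (16) gives $N\le592/r^4$. ∎

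### D.6 Proof of Lemma B.6

**A small-ball bound.** Let $X_1,\dots,X_\ell$ be independent, identically distributed symmetric vectors in any dimension, with $\Pr(\|X_1\|\ge1)\ge\tau$. We claim that
$$\Pr\Big(\Big\|\sum_hX_h\Big\|\le D\Big)\le C(\tau,D)\,\ell^{-1/4}.\tag{17}$$
By Chebyshev's inequality, at least $\tau\ell/2$ of the vectors have norm at least $1$, except with probability $4/(\tau\ell)$. Condition on such an outcome, up to the signs of the vectors.

Let $Z$ be an independent standard Gaussian vector and $\delta=\ell^{-1/4}$. Each long vector has $|\langle Z,X_h\rangle|<\delta$ with probability at most $\delta$. By Markov's inequality, at least $\tau\ell/4$ projections have size at least $\delta$, except with probability $2\delta$.

Erdős's inequality [16] states that a randomly signed sum with $k$ real coefficients of size at least $\delta$ lies in a given open interval of length $2\delta$ with probability at most $k^{-1/2}$. Hence
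$$\Pr\Big(\Big|\Big\langle Z,\sum_hX_h\Big\rangle\Big|\le D\Big)\le2\delta+(D/\delta+2)(\tau\ell/4)^{-1/2}.$$
For any fixed vector of norm at most $D$, its inner product with $Z$ lies in $[-D,D]$ with probability at least $1/2$. This proves (17).

**Comparing two replacements.** Put $K=24/r$. Let $E(S,T)$ be the event that $S$ is $\tau$-spread, $A^T\le A^S$ and $\|\beta(S,T)\|\le KA^S$. By symmetry, the probability in the lemma is at most $2\Pr E(S,T)$.

Choose $S$ uniformly and a uniform $\ell$-subset $Y$ of its complement. Choose independent uniform $\ell$-subsets $I,I'$ of $S$. Put $T=(S\setminus I)\cup Y$ and $T'=(S\setminus I')\cup Y$. Conditional independence given $(S,Y)$ and Cauchy–Schwarz give
$$\big(\Pr E(S,T)\big)^2\le\Pr\big(E(S,T)\cap E(S,T')\big).$$

At a cost of $o(1)$, condition on $I\cap I'=\emptyset$. Then $I'$ is uniform in $S\cap T$ given $(S,T)$. Likewise, $I$ is uniform in $S\cap T'$ given $(S,T')$, and $Y$ is uniform in $T\cap T'$ given $(T,T')$. By Lemma B.4(c) and Markov's inequality, with probability $1-o(1)$,
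$$\begin{aligned}\|b_{I'}^S-b_{I'}^T\|&\le\tfrac12\big(\|\beta(S,T)\|+A^S+A^T\big),\\ \|b_I^S-b_I^{T'}\|&\le\tfrac12\big(\|\beta(S,T')\|+A^S+A^{T'}\big),\\ \|b_Y^T-b_Y^{T'}\|&\le\tfrac12\big(\|\beta(T,T')\|+A^T+A^{T'}\big).\end{aligned}$$

Suppose these inequalities hold along with $E(S,T)$ and $E(S,T')$. Let $V=\|b_I^S-b_{I'}^S\|$. Since $\beta(T,T')=b_{I'}^T-b_I^{T'}$, the first two inequalities give
$$\|\beta(T,T')\|\le V+(K+2)A^S.$$
We also have the identity
$$b_I^S-b_{I'}^S=\beta(S,T)-\beta(S,T')+b_Y^T-b_Y^{T'}.$$
With the third inequality, it gives $V\le2KA^S+\frac12\big(V+(K+4)A^S\big)$. Thus $V\le(5K+4)A^S$.

Given $S$, the vector $b_I^S-b_{I'}^S$ is within total variation distance $o(1)$ of a sum of $\ell$ independent copies of $b_i^S-b_j^S$, where $(i,j)$ is uniform in $S^2$. These summands are symmetric. If $S$ is $\tau$-spread, we divide them by $\tau A^S$ and apply (17) with $D=(5K+4)/\tau$. This yields
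$$\big(\Pr E(S,T)\big)^2\le C(r,\tau)\,\ell^{-1/4}+o(1),$$
and taking square roots proves the lemma. ∎
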